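# THE SHARP ORDER OF SAFE OVER-RELAXATION IN SINKHORN'S ALGORITHM FOR POSITIVE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn's algorithm alternates two entropic proximal steps. It is often accelerated by lengthening each step by a factor $\gamma\in(1,2)$, as in the SOR method. Every such factor gives local convergence, but the known range for global convergence depends on the matrix and shrinks to $\gamma=1$ as the entropic regularization vanishes. We show that no fixed $\gamma\in(1,2)$ works for all positive matrices, and we find the order of the safe range. For positive $n\times n$ matrices with $n\ge3$ and uniform marginals, the algorithm converges from every starting matrix if $1\le\gamma\le1+c/\sqrt{\log n}$. It fails on an open set of starting matrices if $1+C/\sqrt{\log n}\le\gamma<2$. The absolute constants $c$ and $C$ are explicit but far apart. The convergence theorem also covers varying factors and arbitrary positive marginals, with $1/n$ replaced by their smallest entry. Every $\gamma\in(3/2,2)$ fails already for $n=3$, and the locally optimal SOR factor can fail there too.

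2020 Mathematics Subject Classification: 65F35, 65K10, 90C25, 49Q22.

Key words and phrases: Bregman projection, prediction-correction method, over-relaxation, Sinkhorn algorithm, global convergence.

## 1. Introduction

The entropy of a matrix $X\in R^{m\times n}_{++}$, $m,n\ge2$, and the associated Bregman distance [1] are

$$h(X)=\sum_{i,j}(X_{ij}\log X_{ij}-X_{ij}),\qquad D_h(Y,X)=\sum_{i,j}\Big(Y_{ij}\log\frac{Y_{ij}}{X_{ij}}-Y_{ij}+X_{ij}\Big).$$

Let $\Omega_0$ be the affine set of matrices with row sums $a$, and $\Omega_1$ the affine set of matrices with column sums $b$. We work under the following assumption.

**Assumption 1.1.** *The starting matrix $X^0$ has positive entries, and $a,b$ are probability vectors with positive entries. We write $\delta$ for the smallest entry of $a$ and $b$, and $L=\log(1/\delta)$.*

By Sinkhorn's theorem [9], exactly one matrix $X^*\in\Omega_0\cap\Omega_1$ has the form $\operatorname{diag}(u)X^0\operatorname{diag}(v)$ with $u,v>0$. Our problem is to compute $X^*$. For $X^0_{ij}=e^{-C_{ij}/\epsilon}$ this is entropic optimal transport with cost $C$ [3].

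Extending Eckstein's Bregman proximal algorithm [4], Li [7] follows a proximal predictor $\tilde x^k$ for a maximal monotone operator by a correction. When the predictor is exact and the constraint set is inactive, the correction reads

$$\nabla h(x^{k+1})=\nabla h(x^k)-\gamma_k\alpha_k^*\big[\nabla h(x^k)-\nabla h(\tilde x^k)\big]. \tag{1.1}$$

The factors $\gamma_k$ are borrowed from SOR and may range over any compact subinterval of $[1,2)$. For the Euclidean kernel $\alpha_k^*=1$, so (1.1) moves past the predictor. For other kernels $\alpha_k^*\le1$ comes from a quadratic lower bound, and the entropy is admitted only on compact subsets of the open orthant. This leaves open how far a full entropic step can be over-relaxed.

We study this question for the best known entropic method, in which the normal cone operators of $\Omega_0$ and $\Omega_1$ are used in turn. With $\Omega_k=\Omega_{k\bmod2}$, the prediction and the correction are

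$$\nabla h(X^k)\in\nabla h(\tilde X^k)+N_{\Omega_k}(\tilde X^k),\qquad \nabla h(X^{k+1})=\nabla h(X^k)-\gamma_k\big[\nabla h(X^k)-\nabla h(\tilde X^k)\big].$$

Written out, this is the over-relaxed Sinkhorn algorithm

$$X^{k+1}_{ij}=\Big(\frac{a_i}{\sum_{l}X^k_{il}}\Big)^{\gamma_k}X^k_{ij}\quad(k\text{ even}),\qquad X^{k+1}_{ij}=\Big(\frac{b_j}{\sum_{l}X^k_{lj}}\Big)^{\gamma_k}X^k_{ij}\quad(k\text{ odd}). \tag{1.2}$$

Thibault, Chizat, Dossal and Papadakis [12] showed that (1.2) converges locally for every constant factor $\gamma\in(0,2)$. They obtained global convergence by reducing $\gamma_k$ adaptively so that $D_h(X^*,X^k)$ decreases. For a constant factor, Lehmann, von Renesse, Sambale and Uschmajew [6] proved global convergence when

$$0<\gamma<\frac2{1+\Lambda}=1+\Big(\max_{i,j,i',j'}\frac{X^0_{ij}X^0_{i'j'}}{X^0_{ij'}X^0_{i'j}}\Big)^{-1/2}, \tag{1.3}$$

where $\Lambda$ is Birkhoff's contraction ratio; see also the account in [8]. In optimal transport the upper end of (1.3) approaches $1$ exponentially fast in $1/\epsilon$. Soma and Uschmajew [10] extended this bound to operator scaling, and they list global convergence for larger factors as an open problem. We know of no earlier proof that (1.2) can fail for a constant $\gamma\in(1,2)$.

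Our first aim is a range of convergence that does not depend on the matrix. Theorem 3.3 shows that $X^k\to X^*$ for every positive $X^0$ whenever

$$1\le\gamma_k\le1+\min\{10^{-3},(40L)^{-1/2}\}\quad\text{for all }k.$$

For large $L$ the usual test for a decrease of $D_h(X^*,X^k)$ at each step does not reach this range, so the proof controls the losses over the whole run. Theorem 3.2 gives a range of smaller order but with better constants. For example, it allows $\gamma_k\in[1,1.2]$ whenever $\delta\ge10^{-3}$.

Our second aim is to show that the order $L^{-1/2}$ cannot be improved. Take $m=n$ and $a_i=b_j=1/n$. Let $\gamma^*(n)$ be the supremum of those $\bar\gamma\in[1,2)$ for which (1.2) converges to $X^*$ for every positive $X^0$ and every constant factor in $[1,\bar\gamma]$. Theorems 3.3, 4.1 and 4.3 together give our main result: for all $n\ge3$,

$$\min\Big\{10^{-3},\frac1{\sqrt{40\log n}}\Big\}\ \le\ \gamma^*(n)-1\ \le\ \min\Big\{\frac12,\frac{520}{\sqrt{\log n}}\Big\}. \tag{1.4}$$

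**Remark 1.1.** Failure is proved for each factor in $(1,2)$ above the upper bound, and it occurs on an open set of starting matrices. In particular, every fixed $\gamma\in(1,2)$ fails in all sufficiently large dimensions.

**Remark 1.2.** The proof of Theorem 3.3 adapts ideas from harmonic analysis. A function that is never far below its own maximal function has exponential tails, as in the work of John and Nirenberg [5] and Coifman and Rochberg [2]. We use a one-sided form of this principle, based on a reverse maximal inequality of the type in [11].

## 2. Preliminaries

In Sections 2 and 3 we write $\gamma_k=1+\theta_k$ and assume $0\le\theta_k\le\theta$, where $0<\theta<1$. Put

$$\varphi(t)=e^t-1-t,\qquad t_+=\max\{t,0\}.$$

To treat rows and columns together, let $S_k$ be the set of rows for even $k$ and the set of columns for odd $k$. For $i\in S_k$, let $\pi_i$ be its prescribed marginal. For a function $u$ on $S_k$, let $\langle u\rangle=\sum_{i\in S_k}\pi_iu(i)$. If $i\in S_k$ and $j\in S_{k+1}$, then $X(i,j)$ denotes the entry of $X$ where $i$ and $j$ meet.

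Define the residual $r_k$ on $S_k$ and an averaging operator $P_k$ by

$$\sum_jX^k(i,j)=\pi_ie^{r_k(i)},\qquad (P_ku)(i)=\frac{\sum_jX^k(i,j)u(j)}{\pi_ie^{r_k(i)}}.$$

Then (1.2) becomes $X^{k+1}(i,j)=e^{-\gamma_kr_k(i)}X^k(i,j)$. Let $Z_k$ be the sum of all entries of $X^k$. For $k\ge1$ and $j\in S_{k+1}$ we have

$$\sum_{i\in S_k}X^k(i,j)=\pi_je^{-\theta_{k-1}r_{k-1}(j)},\qquad Z_k=\langle e^{r_k}\rangle=\langle e^{-\theta_{k-1}r_{k-1}}\rangle. \tag{2.1}$$

For $k\ge0$, $l\ge1$, $i\in S_k$ and $j\in S_{k+1}$,

$$X^{k+2l}(i,j)=X^k(i,j)\exp\Big(-\sum_{t=0}^{l-1}\big[\gamma_{k+2t}r_{k+2t}(i)+\gamma_{k+2t+1}r_{k+2t+1}(j)\big]\Big). \tag{2.2}$$

The first lemma bounds the negative residuals on one side by the positive residuals on the other. The same operator $P_k$ serves for every length $l$.

**Lemma 2.1.** *For $k\ge0$ and $l\ge1$, the following holds on $S_k$:*

$$-\sum_{t=1}^lr_{k+2t}\le\sum_{t=0}^{l-1}\big[\theta_{k+2t}r_{k+2t}+\gamma_{k+2t+1}P_kr_{k+2t+1}\big]. \tag{2.3}$$

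*Proof.* Sum (2.2) over $j$, take logarithms and apply Jensen's inequality to $P_k$. This gives

$$r_{k+2l}\ge r_k-\sum_{t=0}^{l-1}\big[\gamma_{k+2t}r_{k+2t}+\gamma_{k+2t+1}P_kr_{k+2t+1}\big].$$

Now substitute $\gamma_{k+2t}=1+\theta_{k+2t}$. □

**Lemma 2.2.** *If $\theta<1/2$, then*

$$\limsup_{k\to\infty}\|r_k\|_\infty\le R_\theta:=\frac{(1+2\theta)L}{(1+\theta)(1-2\theta)}.$$

*Proof.* Let $M_k=\max_i(r_k(i))_+$ and $m_k=\max_i(-r_k(i))_+$. By (2.1), $\delta e^{r_k(i)}\le Z_k\le e^{\theta m_{k-1}}$, so $M_k\le L+\theta m_{k-1}$. Inequality (2.3) with $l=1$ then gives, for $k\ge1$,

$$m_{k+2}\le\theta M_k+(1+\theta)M_{k+1}\le(1+2\theta)L+\theta^2m_{k-1}+\theta(1+\theta)m_k.$$

Since $1-\theta-2\theta^2=(1+\theta)(1-2\theta)>0$, the sequence $\{m_k\}$ is bounded and $\limsup m_k\le R_\theta$. Finally, $\limsup M_k\le L+\theta R_\theta\le R_\theta$. □

We also need the classical one-sided maximal inequality and a reverse form of it.

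**Lemma 2.3.** *Let $u_1,\dots,u_M$ be real numbers and let $v>0$.*

(i) *The number of indices $k$ such that some block $u_k,\dots,u_{k+l-1}$ has mean greater than $v$ is at most $\sum_k\varphi(u_k)/\varphi(v)$.*

(ii) *Let $W_k=\max_{0\le l\le M-k}\sum_{t=1}^l(u_{k+t}-v)$. Then*

$$\sum_{k=1}^M(u_k-v)_+\le W_0+\sum_{k\ge1:\,W_k>0}(v-u_k)_+.$$

*Proof.* (i) Take the first such index together with one of its blocks, then the first such index after that block, and so on. The chosen blocks are disjoint and cover all the indices in question. By Jensen's inequality, the mean of $\varphi(u_k)$ on each block is at least $\varphi(v)$.

(ii) We have $W_M=0$ and $W_{k-1}=(u_k-v+W_k)_+$. Thus $W_{k-1}-W_k$ equals $(u_k-v)_+$ if $W_k=0$, and is at least $u_k-v$ if $W_k>0$. Sum over $k$. □

## 3. Convergence

Following [7], we measure the effect of step $k$ by the profit

$$\Theta_k=D_h(X^*,X^k)-D_h(X^*,X^{k+1}).$$

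For the entropy it can be computed exactly. The identity below is the basis of the adaptive rule in [12].

**Theorem 3.1.** *We have*

$$\Theta_k=\langle\varphi(r_k)\rangle-\langle\varphi(-\theta_kr_k)\rangle. \tag{3.1}$$

*If $\{D_h(X^*,X^k)\}$ is bounded and $\|r_k\|_\infty\to0$, then $X^k\to X^*$.*

*Proof.* Since $X^*$ has the prescribed marginals, $\Theta_k=-\gamma_k\langle r_k\rangle+Z_k-Z_{k+1}$. With (2.1) this is (3.1).

The sublevel sets of $D_h(X^*,\cdot)$ are compact subsets of $R^{m\times n}_{++}$. So every cluster point of $\{X^k\}$ is a positive diagonal scaling of $X^0$. It lies in $\Omega_0\cap\Omega_1$ by (2.1) and $\|r_k\|_\infty\to0$. Hence it is $X^*$. □

Combining (3.1) with Lemma 2.2 already gives a range that is independent of $X^0$.

**Theorem 3.2.** *Suppose that Assumption 1.1 holds, $0<\theta<1/2$ and $\varphi(\theta R_\theta)<\varphi(-R_\theta)$. If $\gamma_k\in[1,1+\theta]$ for all $k$, then $X^k\to X^*$.*

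*Proof.* Let $\psi(x)=\varphi(-x)-\varphi(\theta x)$, and choose $R>R_\theta$ with $\psi(R)>0$. We have $\psi(0)=\psi'(0)=0$. The function $\psi''(x)=e^{-x}-\theta^2e^{\theta x}$ is decreasing and is positive at $0$. Thus $\psi$ is strictly convex up to a positive point and concave beyond it, and so $\psi>0$ on $[-R,R]\setminus\{0\}$.

By Lemma 2.2 and (3.1), $\Theta_k\ge\langle\psi(-r_k)\rangle\ge0$ for large $k$. Therefore $D_h(X^*,X^k)$ is bounded and $\langle\psi(-r_k)\rangle\to0$. This forces $\|r_k\|_\infty\to0$, and Theorem 3.1 applies. □

**Remark 3.1.** The hypothesis holds with $\theta=1/3$ if $\delta\ge1/3$, with $\theta=0.2$ if $\delta\ge10^{-3}$, and with $\theta=0.14$ if $\delta\ge10^{-6}$. As $L\to\infty$ it allows only $\theta$ of order $(\log L)/L$.

To go further we must allow steps with negative profit. By (3.1), such steps are caused by very negative residuals. The next proof shows that these are exponentially rare over the whole run.

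**Theorem 3.3.** *Suppose that Assumption 1.1 holds, and let $\theta=\min\{10^{-3},(40L)^{-1/2}\}$. If $\gamma_k\in[1,1+\theta]$ for all $k$, then $\sum_k\langle\varphi(r_k)\rangle<\infty$ and $X^k\to X^*$.*

*Proof.* Set

$$B=\frac1{20\theta}\ge50,\qquad R=\frac B\theta=20B^2.$$

Then $R\ge2L>R_\theta$. By Lemma 2.2 we may discard an even number of initial steps and assume that $\|r_k\|_\infty\le R$ for all $k\ge0$. Consequently $|\theta_kr_k|\le B$, and $Z_k\le e^B$ for $k\ge1$. Write $x_k=-r_k$.

Fix $N\ge3$. On the pairs $(k,i)$ with $1\le k\le N$ and $i\in S_k$, let $\nu$ be the measure that gives $(k,i)$ the mass $\pi_i$. Define

$$E=\int\varphi(r)\,d\nu=\sum_{k=1}^N\langle\varphi(r_k)\rangle,\qquad T(v)=\nu\{x>v\},$$

and the forward maximal functions

$$x_k^*=\max_{l\ge1}\frac1l\sum_{t=1}^lx_{k+2t},\qquad r_k^*=\max_{l\ge1}\frac1l\sum_{t=0}^{l-1}r_{k+2t}.$$

Only time indices at most $N$ are allowed in these sums, and an empty maximum is $-\infty$.

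*Step 1: $x^*$ is seldom much larger than $x$.* Let $\mathcal B=\{x^*>x_++5B\}$. We claim that

$$\nu(\mathcal B)\le4Re^{-2B}E. \tag{3.2}$$

By Lemma 2.1, $x_k^*\le2B+P_kr_{k+1}^*$ for $k\le N-2$. Hence $P_kr^*_{k+1}>(x_k)_++3B$ on $\mathcal B$. The function $\zeta(t)=(e^t-e^2)_+$ is convex, and $\zeta(t)\ge e^t/2$ for $t\ge3$. Jensen's inequality gives

$$P_k\zeta(r_{k+1}^*)\ge\tfrac12e^{x_k+3B}\quad\text{on }\mathcal B.$$

Multiply by $\pi_ie^{r_k(i)}$ and sum over $i$. By (2.1),

$$\tfrac12e^{3B}\sum_{i:\,(k,i)\in\mathcal B}\pi_i\le\sum_{i,j}X^k(i,j)\,\zeta(r^*_{k+1}(j))\le e^B\langle\zeta(r_{k+1}^*)\rangle.$$

Now apply Lemma 2.3(i) to the successive residuals of each row and each column. It gives $\nu\{r^*>v\}\le E/\varphi(v)$. Since $r^*\le R$ and $\varphi(v)\ge e^v/2$ for $v\ge2$,

$$\int\zeta(r^*)\,d\nu=\int_2^Re^v\,\nu\{r^*>v\}\,dv\le2RE.$$

The last two displays prove (3.2).

*Step 2: the tail $T$ decays geometrically.* Let $k\in\{1,2\}$ and $i\in S_k$. The left side of (2.2) is at most $e^B$. Take logarithms in (2.2) and average over $j$ with weights $\pi_j$. For every $s\ge1$ we have $\gamma_s\langle r_s\rangle\le\gamma_s\log Z_s\le2B$ and $x_s\le\gamma_sx_s+B$. Therefore

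$$\sum_{t=0}^{l-1}x_{k+2t}(i)\le C_0+3Bl\quad\text{for all }l\ge1,$$

where $C_0=B+\max_{k\in\{1,2\}}\max_{i,j}|\log X^k_{ij}|$ does not depend on $N$.

Let $v\ge5B$, and apply Lemma 2.3(ii) to the successive values of $x$ at each row and each column. The preceding bound gives $W_0\le C_0$, and the condition $W_k>0$ in that lemma becomes $x^*>v$. Hence

$$\int(x-v)_+\,d\nu\le2C_0+\int_{\{x<v<x^*\}}(v-x)\,d\nu.$$

The last integrand is at most $2R$. At a point of $\{x<v<x^*\}$ outside $\mathcal B$ we have $x_+>v-5B\ge0$, so $v-5B<x<v$. It follows that

$$5B\,T(v+5B)\le\rho+5B\,[T(v-5B)-T(v+5B)],\qquad\rho:=2C_0+2R\nu(\mathcal B).$$

In particular $T(v+5B)\le\frac12T(v-5B)+\frac12\rho$. Also $T(10B)\le E/\varphi(-10B)\le E/(5B)=4\theta E$. By induction,

$$T(10Bs)\le2^{1-s}\cdot4\theta E+\rho,\qquad s=1,2,\dots \tag{3.3}$$

*Step 3: the total profit.* We use the elementary bounds $\varphi(t)\le t^2$ for $t\le1$ and $\varphi(-x)\ge x^2/(2+x_+)$. For $x\le10B=1/(2\theta)$ they give $\varphi(\theta_kx)\le\theta\varphi(-x)$.

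If $10Bs<x\le10B(s+1)$ with $s\ge1$, then $\varphi(\theta_kx)\le e^{(s+1)/2}$. Only $s<R/(10B)=2B$ can occur. Moreover $\sum_{s\ge1}2^{1-s}e^{(s+1)/2}<16$. By (3.3) and (3.2),

$$\begin{aligned}\sum_{k=1}^N\langle\varphi(-\theta_kr_k)\rangle&\le\theta E+64\theta E+4Be^B\rho\\&\le\big(65\theta+12800B^5e^{-B}\big)E+C_1\le\tfrac12E+C_1,\end{aligned}$$

where $C_1=8Be^BC_0$. Summing (3.1), we arrive at

$$D_h(X^*,X^{N+1})+\frac12\sum_{k=1}^N\langle\varphi(r_k)\rangle\le D_h(X^*,X^1)+C_1.$$

The right side does not depend on $N$, so Theorem 3.1 completes the proof. □

## 4. Two constructions for non-convergence

In this section $m=n$, the marginals are uniform, and $\gamma_k=\gamma=1+\theta\in(1,2)$ is constant. Put

$$\kappa=\frac\theta\gamma,\qquad A=\frac\gamma{1-\theta},\qquad\operatorname{osc}u=\max u-\min u.$$

We say that $\gamma$ *fails in dimension $n$* if there is a nonempty open set of positive starting matrices for which every iterate has more than $95\%$ of its total mass in at most half of its columns. In that case no subsequence of the iterates approaches $X^*$, even after normalization of the total mass.

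Both constructions produce a travelling wave. The columns are split into $p$ groups, and at time $t$ the group $t \bmod p$ dominates every row. The new row scalings are then almost insensitive to errors in the column scalings, which makes the wave stable.

Let $p\ge3$. Take finitely many $p$-periodic functions $Y_q:\mathbb Z\to R$ with weights $w_q>0$, and define

$$U_q(s)=(1-\kappa)Y_q(s)+\kappa Y_q(s-1),\qquad V(d)=\log\sum_q\sum_{s=1}^pw_q\,e^{U_q(s)-Y_q(s-d-1)}. \tag{4.1}$$

Let $\Gamma(d)=\gamma\sum_{k\ge0}(-\theta)^kV(d+k)$. This is the unique periodic solution of

$$\Gamma(d)+\theta\,\Gamma(d+1)=\gamma V(d). \tag{4.2}$$

**Lemma 4.1.** *Suppose that, for all $q$ and $s$,*

$$\sum_{d=1}^{p-1}\exp\big(U_q(s+d)-U_q(s)-\Gamma(d)+\Gamma(0)\big)\le e^{-14A^2}. \tag{4.3}$$

*Then $\gamma$ fails in every dimension $n\ge p\sum_qw_q/\min_qw_q$.*

*Proof.* Condition (4.3) is unchanged when all weights are multiplied by a constant, so assume $\sum_qw_q=1$. Give each row a label $(q,s)$ and each column a label $c$, where $s$ and $c$ are residues modulo $p$. Choose the multiplicities of the labels by rounding $nw_q/p$ and $n/p$ up or down so that both totals are $n$. These numbers are at least $1$, so rounding changes each by a factor of at most $2$.

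Let $K$ be any matrix in the open set

$$|\log K_{ij}-U_q(s+c)|<1\quad\text{for all }i,j,$$

where $(q,s)$ and $c$ are the labels of $i$ and $j$. Define $\bar f_i^t=-Y_q(s+t)$ and $\bar g_j^t=-\Gamma(c-t)$. By (4.1) and (4.2),

$$\bar f_i^t=-\theta\bar f_i^{t-1}-\gamma U_q(s+t),\qquad\bar g_j^{t+1}=-\theta\bar g_j^t-\gamma V(c-t-1). \tag{4.4}$$

Start from $X^0_{ij}=K_{ij}\exp(\bar f_i^{-1}+\bar g_j^0)$. Then $X^{2t}_{ij}=K_{ij}\exp(f_i^{t-1}+g_j^t)$ and $X^{2t+1}_{ij}=K_{ij}\exp(f_i^t+g_j^t)$, where $f^{-1}=\bar f^{-1}$, $g^0=\bar g^0$ and

$$f^t=-\theta f^{t-1}-\gamma\log(nKe^{g^t}),\qquad g^{t+1}=-\theta g^t-\gamma\log(nK^Te^{f^t}). \tag{4.5}$$

We prove by induction on $t$ that

$$\operatorname{osc}(f^{t-1}-\bar f^{t-1})\le3A,\qquad\operatorname{osc}(g^t-\bar g^t)\le7A^2. \tag{4.6}$$

This is clear for $t=0$. Assume it for $t$. Split the sum $(Ke^{g^t})_i$ into the part from the columns with label $t \bmod p$ and the rest. Let $\xi_i$ be the ratio of the second part to the first. By (4.3) and (4.6),

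$$\xi_i\le4e^{2+7A^2}e^{-14A^2}\le e^{-3}. \tag{4.7}$$

Thus $\log(Ke^{g^t})_i-U_q(s+t)$ has oscillation at most $3$ as a function of $i$. Comparing (4.4) with (4.5), we get

$$\operatorname{osc}(f^t-\bar f^t)\le3A\theta+3\gamma=3A.$$

By (4.1), $\log(K^Te^{f^t})_j-V(c-t-1)$ then has oscillation at most $3A+2+2\log2\le7A$ as a function of $j$. Hence

$$\operatorname{osc}(g^{t+1}-\bar g^{t+1})\le7A^2\theta+7A\gamma=7A^2.$$

So (4.6) and (4.7) hold for all $t$.

Row $i$ of both $X^{2t}$ and $X^{2t+1}$ is proportional to $(K_{ij}e^{g_j^t})_j$. By (4.7), more than $95\%$ of its mass lies in the columns with label $t \bmod p$. There are at most $\lceil n/p\rceil\le n/2$ of them. □

**Construction 1.** (A wave of period three)

**Theorem 4.1.** *Every $\gamma\in(3/2,2)$ fails in every dimension $n\ge3$.*

*Proof.* Take $p=3$ and a single function of weight $1$, given by $Y(s)=\mu(-\theta)^s$ for $s=0,1,2$, where $\mu>0$. Then $U(1)=U(2)=0$ and $U(0)=\lambda$, where

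$$\lambda=(1-\theta+\theta^2)\mu. \tag{4.8}$$

In the sum $e^{V(d)}=\sum_{s=0}^2e^{U(s+d+1)-Y(s)}$, the exponent for $s=1$ is at least $\theta\mu$. The other two exponents are at most $\lambda-\theta^2\mu=(1-\theta)\mu<\theta\mu$. So, up to errors that stay bounded as $\mu\to\infty$,

$$(V(d)-\theta\mu)_{d=0,1,2}=(0,\lambda,0),\qquad(\Gamma(d)-\theta\mu)_{d=0,1,2}=\mu\,(-\theta,1,\theta^2).$$

Each exponent in (4.3) is therefore at most

$$\lambda-(\theta+\theta^2)\mu+O(1)=-(2\theta-1)\mu+O(1).$$

Lemma 4.1 applies when $\mu$ is large. □

For $n=3$ a direct argument gives useful numbers.

**Theorem 4.2.** *Let $1/2<\theta<1$, and let $\lambda,\mu>0$ satisfy (4.8) and*

$$2\gamma\,e^{1-(2\theta-1)\mu}\le1-\theta. \tag{4.9}$$

*Let $K$ be the $3\times3$ matrix with diagonal entries $e^\lambda$ and all other entries $1$. Then there is a diagonal scaling $X^0$ of $K$ for which $\|r_k\|_\infty\ge\mu/2-1>0$ for all $k$.*

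*Proof.* Start from $X^0=\operatorname{diag}(e^{f^{-1}})K\operatorname{diag}(e^{f^0})$. Since $K$ is symmetric, step $k$ replaces the logarithmic scaling $f^{k-1}$ by

$$f^{k+1}=f^{k-1}-\gamma r_k=-\theta f^{k-1}-\gamma\log(3Ke^{f^k}).$$

Index rows and columns modulo $3$. Let $F$ be $3$-periodic with $F(0)=\theta$, $F(1)=-1$ and $F(2)=-\theta^2$, and put $\bar f_i^k=\mu F(k-i)$. By (4.8),

$$\bar f_i^{k+1}=-\theta\bar f_i^{k-1}-\gamma\log K_{ik}.$$

Take $f^{-1}=\bar f^{-1}$ and $f^0=\bar f^0$. Suppose that $f^{k-1}-\bar f^{k-1}$ and $f^k-\bar f^k$ have oscillation at most $1$. Then $(Ke^{f^k})_i=(1+\xi_i)K_{ik}e^{f^k_k}$, where

$$0\le\xi_i\le2e^{1+\lambda-(\theta+\theta^2)\mu}=2e^{1-(2\theta-1)\mu}.$$

By (4.9), $\operatorname{osc}(f^{k+1}-\bar f^{k+1})\le\theta+\gamma\max_i\xi_i\le1$. So this bound holds for all $k$.

Finally, $\operatorname{osc}(\bar f^{k-1}-\bar f^{k+1})\ge\gamma\mu$, which gives $2\gamma\|r_k\|_\infty\ge\gamma\mu-2$. Condition (4.9) forces $\mu>2$. □

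**Remark 4.1.** Since $\mu$ may be arbitrarily large, no bound independent of $X^0$ can replace Lemma 2.2 when $\gamma\in(3/2,2)$. Thus the value $3/2$ in that lemma is sharp.

**Remark 4.2.** The factor with the best local rate is $2/(1+\sqrt{1-\vartheta^2})$, where $\vartheta$ is the second singular value of $nX^*$ [6]. For $e^\lambda=1000$ we have $\vartheta=999/1002$, and this factor is $1.856\ldots$ The left side of (4.9) is then below $0.04$, while the right side exceeds $0.14$. So the locally optimal factor is not globally convergent for this $3\times3$ problem.

**Construction 2.** (A wave with harmonic speeds)

For small $\theta$, a column overshoots by only a small fraction of its last move, so it must first gather speed. We arrange for its logarithmic scaling to grow at speeds that are, up to small errors, tails of the harmonic series. This takes $e^{O(1/\theta)}$ steps, and each step is supported by its own class of rows.

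**Theorem 4.3.** *If $0<\theta\le1/2$ and $\log n\ge(520/\theta)^2$, then $\gamma=1+\theta$ fails in dimension $n$.*

*Proof.* Here $2\theta/3\le\kappa\le1/3$ and $A\le3$. Set

$$p=\lceil e^{16/\kappa}\rceil,\qquad\mu=400\log p,\qquad\sigma_d=\sum_{k=d}^{p-1}\frac1k\quad(1\le d\le p).$$

Then $\sigma_p=0$, $\sigma_1\ge\log p\ge16/\kappa\ge48$ and $\kappa\mu\ge6400$.

For $2\le q\le p-1$, let $\tau_q=q\sigma_q/(p-q)$. Let $Y_q$ be the $p$-periodic function with $Y_q(0)=0$ and increments

$$y_q(s)=Y_q(s)-Y_q(s-1)=\begin{cases}\mu\sigma_q,&1\le s\le q,\\-\mu\tau_q,&q<s\le p.\end{cases}$$

Let $Y_p=0$. For $2\le q\le p$, take the weights

$$w_q=q^{-3}e^{-(1-\kappa)\mu\sigma_q}.$$

We have $\sum_qw_q<1$, $\sigma_2\le\log p$ and $\log p\le17/\kappa\le25.5/\theta$. Therefore

$$\log\frac{p\sum_qw_q}{\min_qw_q}\le4\log p+400\log^2p\le(520/\theta)^2.$$

By Lemma 4.1 it remains to verify (4.3).

Put $G(d)=d\sigma_{d+1}$ for $0\le d\le p-1$. For $1\le d\le p-1$ we have

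$$G(d)=d\sigma_d-1,\qquad G(d)-G(d-1)=\sigma_d-1. \tag{4.10}$$

For $1\le d\le p$, let $\chi(d)=0$ if $\kappa\sigma_d\ge1$ and $\chi(d)=1$ otherwise. Let $\chi(0)=0$. The function $\chi$ is nondecreasing.

*Step 1: increments of $U_q$.* We show that

$$U_q(s+d)-U_q(s)\le\mu\,(G(d)+\chi(d)),\qquad0\le d\le p-1. \tag{4.11}$$

The case $d=0$ is trivial. For $d\ge1$ the left side is

$$\kappa y_q(s)+y_q(s+1)+\dots+y_q(s+d-1)+(1-\kappa)y_q(s+d).$$

These $d+1$ positions are distinct modulo $p$. Their coefficients lie in $[\kappa,1]$ and add up to $d$. If $q>d$, the sum is at most $\mu d\sigma_q\le\mu G(d)$.

Let $q\le d$. The total coefficient of the positive increments is at most $\min\{q,d-\kappa\}$. The sequence $k\sigma_k$ has the decreasing increments $\sigma_{k+1}-1$ and vanishes at $k=p$. By concavity, the sum is at most

$$\mu\big(q\sigma_q-(d-q)\tau_q\big)=\mu\,q\sigma_q\,\frac{p-d}{p-q}\le\mu\,d\sigma_d=\mu(G(d)+1).$$

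Now suppose also that $\chi(d)=0$, so that $\sigma_d\ge1/\kappa\ge3$. If $q=d$, the sum is at most $\mu(d-\kappa)\sigma_d\le\mu G(d)$. If $q<d$, it is at most $\mu q\sigma_q\le\mu(d\sigma_d-2)\le\mu G(d)$. This proves (4.11).

*Step 2: bounds for $V$.* Keeping only the term $q=s=d+1$ in (4.1) gives

$$V(d)\ge\mu G(d)-3\log(d+1),\qquad1\le d\le p-1. \tag{4.12}$$

For $q<p$ we have $\sigma_q+\tau_q=p\sigma_q/(p-q)\ge1$. Hence

$$2^{-3}\le e^{V(0)}=\sum_{q=2}^pq^{-3}\sum_{s=1}^pe^{(1-\kappa)(y_q(s)-\mu\sigma_q)}\le\sum_{q\ge2}\frac{q+pe^{-(1-\kappa)\mu}}{q^3}\le\sum_{q\ge2}\frac{q+1}{q^3}<1. \tag{4.13}$$

Also $U_q(s-d)\le Y_q(s-d-1)+(1-\kappa)\mu\sigma_q$, so each term in (4.1) is at most $q^{-3}e^{U_q(s)-U_q(s-d)}$. Together with (4.11)–(4.13), this yields

$$-3\log p\le V(d)-\mu G(d)\le\mu\chi(d)+\log p,\qquad0\le d\le p-1.$$

Taking differences and using (4.10), we obtain

$$\frac{V(d)-V(d-1)}\mu=\sigma_d-1+\varepsilon_d,\qquad|\varepsilon_d|\le0.01+\chi(d),\qquad1\le d\le p. \tag{4.14}$$

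For $d=p$ we have used $V(p)=V(0)$, $G(0)=G(p-1)=0$ and $\chi(p)=1$.

*Step 3: increments of $\Gamma$.* Let $z_d=(\Gamma(d)-\Gamma(d-1))/\mu$ and $H_d=\sum_{k=1}^d1/k=\sigma_1-\sigma_{d+1}$. We claim that

$$z_1-z_{d+1}\ge\frac{\chi(d)}\kappa+\frac{H_d}{16},\qquad1\le d\le p-1. \tag{4.15}$$

Define $u_d=z_d-\sigma_d+1$ for $1\le d\le p$, and extend it periodically. Then $z_1-z_{d+1}=H_d+u_1-u_{d+1}$. By (4.2) and (4.14), $u_d+\theta u_{d+1}=\beta_d$, where $\beta$ is periodic and

$$\beta_d=\gamma\varepsilon_d+\frac\theta d\quad(1\le d<p),\qquad\beta_p=\gamma\varepsilon_p-\theta\sigma_1.$$

We have $|\beta_d|\le2.1$ for $1\le d<p$, and $|\beta_p|\le2.1+\sigma_1/2$. Since $u_d=\sum_{k\ge0}(-\theta)^k\beta_{d+k}$,

$$|u_d|\le4.2+\frac{\sigma_1}{2(1-2^{-p})}\le5+\frac{\sigma_1}2\quad\text{for all }d. \tag{4.16}$$

Let $d_0$ be the least index with $H_{d_0}\ge3\sigma_1/4$. Then $d_0\ge3\sigma_1/4\ge36$ and $\sigma_{d_0}>\sigma_1/4\ge4/\kappa$. Since $\sum_{k=d_0}^{2d_0-1}1/k\le1$, we have $2d_0<p$ and $\chi(2d_0)=0$. Thus $|\beta_d|\le0.265$ for $2\le d\le2d_0$. Iterating the recurrence $d_0$ times and using (4.16) gives

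$$|u_d|\le0.53+2^{-d_0}(5+\sigma_1/2)\le0.54,\qquad2\le d\le d_0.$$

In particular $u_1=\gamma\varepsilon_1+\theta(1-u_2)\ge-0.015$.

If $d<d_0$, then $\chi(d)=0$ and $z_1-z_{d+1}\ge H_d-0.56\ge H_d/16$. If $d\ge d_0$, then (4.16) gives

$$z_1-z_{d+1}\ge\frac{\sigma_1}4-6\ge\frac{\sigma_1}8\ge\frac1\kappa+\frac{H_d}{16}.$$

This proves (4.15).

*Step 4: verification of (4.3).* Equation (4.2) can be written as $\Gamma(d)=V(d)-\kappa\mu z_{d+1}$. By (4.12), (4.13) and (4.15), for $1\le d\le p-1$,

$$\Gamma(d)-\Gamma(0)\ge\mu G(d)-3\log(d+1)+\mu\chi(d)+400H_d.$$

Now use (4.11) and $H_d\ge\max\{1,\log(d+1)\}$. The $d$-th exponent in (4.3) is at most

$$3\log(d+1)-400H_d\le-395-2\log(d+1).$$

So the sum in (4.3) is at most $e^{-395}$. This is less than $e^{-14A^2}$ because $A\le3$. □

Theorems 4.1 and 4.3 give the upper bound in (1.4). Theorem 3.3 with $L=\log n$ gives the lower bound.

## 5. Concluding remarks

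The SOR interval $[1,2)$ does not carry over to full entropic steps. For positive $n\times n$ matrices with uniform marginals, the amount of over-relaxation that is safe for every matrix has order exactly $1/\sqrt{\log n}$. A convergence guarantee for all positive matrices therefore needs the factor to depend on the data, or needs a safeguard such as the adaptive rule of [12].

We have not optimized the constants in (1.4), and the matrices in Theorem 4.3 are far too large to occur in computation. At practical sizes the relevant statements are Theorems 3.2, 4.1 and 4.2. For example, they give $4/3\le\gamma^*(3)\le3/2$, and $1.14\le\gamma^*(n)\le3/2$ for $3\le n\le10^6$. We do not know the exact value of $\gamma^*(3)$, or whether $(\gamma^*(n)-1)\sqrt{\log n}$ has a limit.

## References

1. L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys. **7** (1967), 200–217.
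2. R. R. Coifman and R. Rochberg, *Another characterization of BMO*, Proc. Amer. Math. Soc. **79** (1980), 249–254.
3. M. Cuturi, *Sinkhorn distances: lightspeed computation of optimal transport*, Advances in Neural Information Processing Systems **26** (2013).
4. J. Eckstein, *Approximate iterations in Bregman-function-based proximal algorithms*, Math. Program. **83** (1998), 113–123.
5. F. John and L. Nirenberg, *On functions of bounded mean oscillation*, Comm. Pure Appl. Math. **14** (1961), 415–426.
6. T. Lehmann, M.-K. von Renesse, A. Sambale and A. Uschmajew, *A note on overrelaxation in the Sinkhorn algorithm*, Optim. Lett. **16** (2022), 2209–2220; arXiv:2012.12562.
7. M. Li, *An approximate nonlinear proximal prediction-correction algorithm for maximal monotone operators*, Nonlinear Funct. Anal. Appl. **11** (2006), 495–506.
8. G. Peyré, *Optimal transport for machine learners*, arXiv:2505.06589.
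9. R. Sinkhorn, *Diagonal equivalence to matrices with prescribed row and column sums*, Amer. Math. Monthly **74** (1967), 402–405.
10. T. Soma and A. Uschmajew, *Accelerating operator Sinkhorn iteration with overrelaxation*, arXiv:2410.14104.
11. E. M. Stein, *Note on the class $L\log L$*, Studia Math. **32** (1969), 305–310.
12. A. Thibault, L. Chizat, C. Dossal and N. Papadakis, *Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport*, Algorithms **14** (2021), 143; arXiv:1711.01851.
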